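# Existence and regularity of principal surfaces based on Lipschitz functions of maximal variance

Claude

*Autonomous unpublished manuscript*

## Abstract

A principal surface, in the sense of Hastie and Stuetzle, is a surface each of whose points is the mean of the data that project onto it. Whether such surfaces exist for general distributions has been open since the 1980s. We prove that every density on $\mathbb R^3$ with finite second moment, continuous and positive on a convex open set and zero elsewhere, has a principal surface. The surface is embedded and of class $C^{1,\alpha}$, with no singular point, and it may have several components. In $\mathbb R^d$, the same holds for hypersurfaces, up to a singular set of Hausdorff dimension at most $d-4$. No symmetry or small-noise assumption is needed. The surface is the mean level set of a 1-Lipschitz function of maximal variance. Its regularity follows from a monotonicity formula for self-consistent sets and an inequality that excludes conical singularities in $\mathbb R^3$.

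## 1 Introduction

Principal curves and surfaces [11, 12] are among the founding objects of nonlinear dimensionality reduction. They are defined by *self-consistency*: if $\pi$ is the nearest-point projection onto the surface, the data $X$ must satisfy
$$\mathbb E[X\mid \pi(X)]=\pi(X). \tag{1}$$
Hastie and Stuetzle left the question of existence open. Solutions of (1) are critical points of the reconstruction error $\mathbb E|X-\pi(X)|^2$, but they cannot be found by minimising it, since increasingly folded surfaces drive the error to zero. Most later theory therefore changes the definition by adding a constraint or a penalty.

The goal of this work is to solve (1) itself in codimension one, which includes surfaces in $\mathbb R^3$. We *maximise* the variance of $u(X)$ over 1-Lipschitz functions $u$. A short argument shows that the mean level set of a maximiser is self-consistent.

The main difficulty is to show that this set is a surface, because any closed set is the zero set of a Lipschitz function. We follow the plan of the regularity theory of minimal surfaces [1, 9, 10, 18]: improvement of flatness, blow-up to cones, instability of cones and dimension reduction. Our functional is nonlocal and gives no direct control of area, so the estimates are different. We measure flatness by the sublevel sets of a convex function, and we exclude cones using the fact that empty balls on opposite sides of the surface are disjoint.

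Our conclusion is weaker than the original definition in two respects. The surface is $C^{1,\alpha}$ rather than $C^\infty$, the density being merely continuous. It is also an embedded submanifold that need not be connected or globally parametrised.

**Organisation of the paper.** Sec. 2 reviews earlier work. Sec. 3 gives the construction, the main theorem and a consistent estimator. Sec. 4 presents the regularity theory, and Sec. 5 lists the remaining questions. All proofs are in the Appendix.

## 2 Background: self-consistency and the spread constant

**Principal curves and surfaces.** Self-consistency is surveyed in [19]. Duchamp and Stuetzle [7] showed that planar principal curves are saddle points of the reconstruction error. Explicit solutions are known for particular distributions, through symmetry or differential equations [4, 7, 12].

The lack of a general existence theorem motivated length-constrained curves [14], and penalised versions now cover manifolds and metric spaces [16, 20]. These solve a different problem: a length-constrained curve is never self-consistent when the constraint is active [6]. Another approach keeps the conditional mean condition but drops the nearest-point projection, which leads to optimisation under the convex order [13]. To our knowledge, no published result provides a regular surface satisfying (1) for a general density.

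**Lipschitz functions of maximal variance.** The quantity
$$\sup\{\operatorname{Var}u(X):\ u \text{ is 1-Lipschitz}\} \tag{2}$$
is called the spread constant [2] or the observable variance [17]. On graphs, Alon, Boppana and Spencer [2] showed that its maximisers are essentially signed distance functions.

Bungert, Korolev and Burger [5] studied the Dirichlet analogue in $\mathbb R^d$. They raised the question of the geometry of the zero sets of critical points, and proved that these are Lebesgue null under additional regularity assumptions. The first-order condition for (2) is a form of the mass balance along transport rays, familiar from $L^1$ optimal transport [8, 15]. We derive it directly.

**Notation.** For a closed nonempty $\Sigma\subset\mathbb R^d$ and $p\in\Sigma$, the *fibre*
$$F_p=\{x: |x-p|=\operatorname{dist}(x,\Sigma)\}$$
is closed and convex. Almost every $x$ has a unique nearest point $\pi(x)$, and the nearest points of $y$ tend to $\pi(x)$ as $y\to x$. We also use the monotonicity property
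$$(x-x')\cdot(p-p')\ge0\qquad\text{for }x\in F_p,\ x'\in F_{p'}. \tag{3}$$
Lebesgue measure is written $|A|$, and $B(z,r)$ is an open ball.

## 3 Principal hypersurfaces and latent variable interpretation

### 3.1 Definition and basic properties

Throughout, $d\ge3$ and we assume the following.

**(A)** $\mathbb E|X|^2<\infty$, and $X$ has a density $h$ that is continuous and positive on a convex open set $\Omega\subset\mathbb R^d$ and zero outside it.

This covers all log-concave densities and all finite mixtures of nondegenerate Gaussians.

**Definition 1.** A relatively closed set $\Gamma\subset\Omega$ is *self-consistent* if $X$ almost surely has a unique nearest point $\pi(X)$ in $\Gamma$ and (1) holds. It is a *principal hypersurface* if it is also an embedded $C^1$ hypersurface of $\Omega$ without boundary.

**Proposition 1.** *The supremum in (2) is attained. Every maximiser with mean zero agrees on $\Omega$ with a maximiser $u$ such that $|u|=\operatorname{dist}(\cdot,\Sigma)$, where $\Sigma=\{u=0\}$. For this function,*
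$$\mathbb E[u(X)\mid\pi(X)]=0, \tag{4}$$
*and $\Gamma=\Sigma\cap\Omega$ is self-consistent.*

We fix such $u$, $\Sigma$ and $\Gamma$ from now on. Our main result is the following.

**Theorem 1.** *There is $\alpha=\alpha(d)>0$ such that $\Gamma$ is an embedded $C^{1,\alpha}$ hypersurface near each of its points outside a relatively closed set $\Gamma_{\rm sing}$. Moreover:*

*(i) If $d=3$, then $\Gamma_{\rm sing}$ is empty. Thus every distribution on $\mathbb R^3$ satisfying (A) has a principal surface.*

*(ii) If $d\ge4$, then $\Gamma_{\rm sing}$ has Hausdorff dimension at most $d-4$, and $\mathbb P(\pi(X)\in\Gamma_{\rm sing})=0$.*

### 3.2 Principal hypersurfaces as latent variables

Let $Z=\pi(X)$, and let $n$ be the unit normal pointing towards $\{u>0\}$. Theorem 1 gives the representation
$$X=Z+u(X)\,n(Z),\qquad \mathbb E[u(X)\mid Z]=0 .$$
The data are therefore a latent variable on a hypersurface plus conditionally centred normal noise. In particular, $Z$ is smaller than $X$ in the convex order.

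**Remark 1.** The reconstruction error equals the spread constant (2). For a Gaussian distribution, the equality case of the Poincaré inequality shows that $\Gamma$ is a hyperplane orthogonal to a leading eigenvector of the covariance. So $u$ acts as a nonlinear first principal component, and $\Gamma$ carries the remaining ones. We do not claim that $\Gamma$ has small reconstruction error.

### 3.3 Estimation from samples

Given $N$ independent copies of $X$, let $u_N$ be a 1-Lipschitz function of maximal empirical variance and zero empirical mean. This is a scalar version of maximum variance unfolding [21].

**Proposition 2.** *Almost surely, every subsequence has a further subsequence along which $\{u_N=0\}\cap\Omega$ converges in $\Omega$, in the sense of Kuratowski, to a set $\Gamma$ as in Theorem 1.*

## 4 Regularity via convex sections

### 4.1 Flat points

Let $\omega\in(0,1/3]$ be a dimensional constant, to be fixed in Proposition 3. Given $z_0\in\Gamma$, choose $R>0$ such that
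$$B(z_0,4R)\subset\Omega,\qquad |h/h(z_0)-1|\le\omega\ \text{ on }B(z_0,4R).$$
We first show that a fibre cannot be much longer on one side of $\Sigma$ than on the other. Set $a=7^{-d}/16$.

**Lemma 1.** *If $p\in\Sigma\cap B(z_0,3R)$, $x\in F_p$ and $|x-p|\le R$, then $u(p-a(x-p))=-a\,u(x)$. In particular, $p-a(x-p)\in F_p$.*

For $z\in\Sigma$, consider the Asplund function [3]
$$q_z(x)=|x-z|^2-u(x)^2=\max_{p\in\Sigma}\big\{2(x-z)\cdot(p-z)-|p-z|^2\big\}. \tag{5}$$
It is convex and affine on each fibre, and $0\le q_z(x)\le|x-z|^2$. Define its *sections* and their *elongation* by
$$S(z,r)=\{q_z\le r^2\},\qquad L(z,r)=\frac1r\sup_{x\in S(z,r)}|x-z|\in[1,\infty].$$
An elongated section forces $\Sigma$ to be flat.

**Lemma 2.** *Let $z\in\Sigma\cap B(z_0,2R)$. Suppose that $z+Lre\in S(z,r)$, with $|e|=1$, $L\ge4$ and $Lr\le R$. Then:*

*(i) for every $p\in\Sigma$, $\ |(p-z)\cdot e|\le 4(r^2+|p-z|^2)/(aLr)$;*

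*(ii) for some unit vector $n$, $\ |u(y)-n\cdot(y-z)|\le 10r/(aL)$ on $B(z,r)$.*

To compare scales, put $H(t)=(1-t)_+^2$ and $\eta=-H'=2(1-t)_+$, and define
$$\Phi_z(r)=r^{-d}\int H(q_z/r^2)\,dx .$$
Suppose that the sections are bounded and take $z=0$, writing $q=q_0$ and $\Phi=\Phi_0$. Almost everywhere, $\nabla q=2\pi$ and $x\cdot\nabla q=q+|\pi|^2$. Set
$$\xi=q-|\pi|^2=2\pi\cdot(x-\pi),\qquad \Delta_r=\eta(|\pi|^2/r^2)-\eta(q/r^2).$$
Differentiating $\Phi$ and using $\int\operatorname{div}(xH(q/r^2))\,dx=0$ gives
$$r^{d+3}\Phi'(r)=\int\xi\,\eta(q/r^2)\,dx=\int\xi\,\eta(|\pi|^2/r^2)\,dx-\int\xi\Delta_r\,dx. \tag{6}$$
For a constant density, the first integral on the right vanishes by self-consistency. Since $\xi\Delta_r\ge0$, Eq. (6) is then a monotonicity formula. For elongated sections the monotonicity is strict by a fixed amount, which absorbs the oscillation of $h$.

**Proposition 3.** *There are $\omega,c_0,\beta\in(0,1/3]$ and $L_0\ge4$, depending only on $d$, with the following property. If $z\in\Sigma\cap B(z_0,2R)$ and $L_0\le L(z,r)\le c_0R/r$, then*
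$$-r\Phi_z'(r)\ge\beta\,\Phi_z(r).$$

**Theorem 2.** *There is $L_*=L_*(d)$ with the following property. If $z\in\Sigma\cap B(z_0,R)$ and $L(z,r)\ge L_*$ for some $r\le c_0R/L_*$, then $\Gamma$ is an embedded $C^{1,\alpha}$ hypersurface near $z$, with $\alpha=\beta/d$.*

### 4.2 Singular points

Let $\Gamma_{\rm sing}$ be the set of points of $\Gamma$ near which it is not an embedded $C^{1,\alpha}$ hypersurface, and let $\lambda=1-L_*^{-2}$. By Theorem 2, every $z\in\Gamma_{\rm sing}\cap B(z_0,R)$ satisfies
$$u(x)^2\le\lambda|x-z|^2\qquad\text{for }|x-z|\le c_0R. \tag{7}$$
We study such points through *blow-ups*, that is, locally uniform limits of $u(z+r_j\,\cdot)/r_j$ with $r_j\to0$. These exist along subsequences by the Arzelà–Ascoli theorem.

**Definition 2.** A 1-Lipschitz function $w$ on $\mathbb R^k$ is an *entire maximiser* if $|w|=\operatorname{dist}(\cdot,\{w=0\})$ and $\int(v^2-w^2)\,dx\le0$ for every 1-Lipschitz $v$ equal to $w$ outside a compact set. We write
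$$\operatorname{Sing}w=\{z:\ w(x)^2\le\lambda|x-z|^2\text{ for all }x\}.$$
A *singular cone* is a positively 1-homogeneous entire maximiser with $0\in\operatorname{Sing}w$.

**Lemma 3.** *(i) Blow-ups of $u$ at points of $\Gamma$, and of entire maximisers at their zeros, are entire maximisers.*

*(ii) The set $\Gamma$ and the zero sets of entire maximisers are Lebesgue null.*

*(iii) Every blow-up of an entire maximiser $w$ at a point of $\operatorname{Sing}w$ is a singular cone.*

For a singular cone $w$, the function $s=(|x|^2-w^2)^{1/2}$ is the gauge of a convex body $K$. Let $\mathsf E$ denote expectation under the law of $x/s(x)$, for $x$ uniform in $K$. We will see that this point of $\partial K$ can almost surely be written $\theta+tn$. Here $\theta$ is its projection onto $\{w=0\}$, $t$ is its value of $w$, and $\theta$ and $n=n(\theta)$ are orthonormal.

**Proposition 4.** *For every singular cone in $\mathbb R^k$ and every $e\in\mathbb R^k$,*
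$$\mathsf E\big[t^2(1-e\cdot n)^2\big]\ge 4/k^2 .$$

**Proposition 5.** *For every singular cone in $\mathbb R^3$, there is $e\in\mathbb R^3$ such that*
$$\mathsf E\big[t^2(1-e\cdot n)^2\big]\le 10/27 .$$

Since $10/27<4/9$, there is no singular cone in $\mathbb R^3$. Theorem 1 follows from this fact by blow-up and dimension reduction.

## 5 Discussion

We have shown that self-consistent surfaces exist in $\mathbb R^3$ under assumption (A) alone. We have also bounded the singular set of self-consistent hypersurfaces obtained in the same way in every higher dimension.

Three questions remain. The first is whether the surface can be chosen connected, and how much smoother it is when $h$ is smooth. The second is the first dimension in which singularities occur. Proposition 4 cannot exclude them in all dimensions: for the signed distance to $\{|x'|=|x''|\}\subset\mathbb R^3\times\mathbb R^3$, its left side is at least $1/7>1/9$. The third is existence in codimension larger than one, where signed distances are unavailable.

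## A Proofs of Section 3

Theorem 1 is proved at the end of Appendix C.

**Proof of Proposition 1.** The 1-Lipschitz functions vanishing at $0$ are compact for locally uniform convergence and are dominated by $|x|$. The variance is continuous on this set, so a maximiser $u_0$ exists. Subtract its mean.

Let $\Sigma=\{u_0=0\}$, which is nonempty, and set $u=\operatorname{sgn}(u_0)\operatorname{dist}(\cdot,\Sigma)$. This function is 1-Lipschitz, because a segment joining points of opposite signs meets $\Sigma$. Also $u_0(u-u_0)\ge0$, and
$$\operatorname{Var}u=\operatorname{Var}u_0+2\,\mathbb E[u_0(u-u_0)]+\operatorname{Var}(u-u_0).$$
Maximality forces $u=u_0$ almost surely, and hence everywhere on $\Omega$.

Let $\varphi$ be bounded and Lipschitz. For $|\varepsilon|\operatorname{Lip}\varphi\le1$, define
$$u_\varepsilon(x)=\begin{cases}\inf_{p\in\Sigma}\{\varepsilon\varphi(p)+|x-p|\}&\text{if }u(x)\ge0,\\ \sup_{p\in\Sigma}\{\varepsilon\varphi(p)-|x-p|\}&\text{if }u(x)\le0.\end{cases} \tag{8}$$
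Both expressions are 1-Lipschitz and equal $\varepsilon\varphi$ on $\Sigma$, so $u_\varepsilon$ is 1-Lipschitz. The quotient $(u_\varepsilon-u)/\varepsilon$ is bounded by $\|\varphi\|_\infty$, and it tends to $\varphi(\pi(x))$ whenever the nearest point is unique. Differentiating the variance at $\varepsilon=0$ gives $\mathbb E[u(X)\varphi(\pi(X))]=0$, which proves (4).

Call $p\in\Sigma$ *two-sided* if $F_p$ contains points $x,x'$ with $u(x)>0>u(x')$. For any such pair,
$$|x-x'|\ge u(x)-u(x')=|x-p|+|x'-p|,$$
so $p$ lies on the segment $[x,x']$. Hence a two-sided fibre has the form
$$F_p=\{p+tn(p):-\ell_-(p)\le t\le\ell_+(p)\},\qquad u(p+tn(p))=t,$$
with $|n(p)|=1$ and $\ell_\pm(p)\in(0,\infty]$. Set $n(p)=0$ at the other points of $\Sigma$.

By (4), almost surely either $X\in\Sigma$ or $\pi(X)$ is two-sided. Therefore $X-\pi(X)=u(X)n(\pi(X))$, and (4) implies (1). Finally, $\pi(X)$ is a conditional mean of a variable with values in the convex open set $\Omega$. It thus belongs to $\Gamma$ almost surely. ∎

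**Proof of Proposition 2.** The empirical laws converge almost surely in the Wasserstein distance $W_2$. The mean and standard deviation of a 1-Lipschitz function change by at most this distance. Hence $(u_N)$ is relatively compact for locally uniform convergence, and its limits are centred maximisers of (2).

Such a limit agrees on $\Omega$ with a function $u$ as in Proposition 1. Any limit in $\Omega$ of zeros of $u_N$ is a zero of $u$. Conversely, $|\Gamma|=0$ by Lemma 3, so two-sided points are dense in $\Gamma$. Thus $u$ takes both signs in every ball centred on $\Gamma$, and $u_N$ eventually vanishes somewhere in that ball. ∎

## B Proofs of Section 4.1

In this appendix, $c$ and $C$ are positive constants depending only on $d$. They do not depend on $\omega$.

**Proof of Lemma 1.** Fix $t\in(0,R]$. Let $A$ be the Borel set of two-sided $p\in B(z_0,3R)$ with $\ell_+(p)\ge t$ and $\ell_-(p)<at$. Define
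$$M=\{p+sn(p):p\in A,\ t/4\le s\le t/2\},\qquad M'=\{p-sn(p):p\in A,\ 0\le s\le\ell_-(p)\}.$$
Both sets lie in $B(z_0,4R)$, where $h$ varies by a factor of at most $2$.

For $x\in M$, we have $2x-\pi(x)\in F_{\pi(x)}$, so (3) shows that $\pi$ is 2-Lipschitz on $M$. Since $|x-\pi(x)|\ge t/4$ there, the map $n\circ\pi$ is $(12/t)$-Lipschitz on $M$. Consequently $x\mapsto x-(t/2)n(\pi(x))$ is 7-Lipschitz on $M$. Its image contains $M'$, so $|M'|\le7^d|M|$.

By (4), the positive and negative parts of $uh$ have the same integral over $\pi^{-1}(A)$. It follows that
$$\frac t4|M|\le2at\,|M'|\le\frac t8|M|.$$
Thus $|M|=|M'|=0$. Both integrals then vanish, so $\Omega\cap\pi^{-1}(A)\setminus\Sigma$ is null.

Letting $t$ range over the rationals, and exchanging signs, proves the conclusion for almost every $x$ with $\pi(x)\in B(z_0,3R)$ and $|u(x)|<R$. For general $x$ and $p$, the points $p+s(x-p)$ with $0<s<1$ have $p$ as their unique nearest point. The conclusion extends to them by continuity, and then to $x$ as $s\to1$. ∎

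**Proof of Lemma 2.** Translate and rescale so that $z=0$ and $r=1$. Let $x=Le$, and let $p$ be a nearest point to $x/2$. By (5),
$$1\ge q(x)\ge2x\cdot p-|p|^2=2q(x/2)+|p|^2,$$
so $|p|\le1$. By Lemma 1, the point $x'=p-a(x/2-p)$ belongs to $F_p$. Since $q$ is affine on $F_p$,
$$q(x')=(1+a)|p|^2-a\,q(x/2)\le2.$$
We also have $q(-(1+a)p)\le(1+a)^2\le2$. The midpoint of these two points is $-ax/4$, so convexity and $q(0)=0$ give $q(-ax/8)\le1$. Hence $q(\pm aLe/8)\le1$, and (i) follows from (5).

Since $|x/2-p|\ge L/4$, Lemma 1 also gives a unit vector $n$ with $u(p\pm tn)=\pm t$ for $t=aL/4$. For every $y$,
$$u(y)\le-t+|y-p+tn|\le n\cdot(y-p)+\frac{|y-p|^2}{2t}.$$
The corresponding lower bound holds in the same way, so $|u(y)-n\cdot(y-p)|\le|y-p|^2/(2t)$. Applying this at $y\in B(0,1)$ and at $0$ gives $|u(y)-n\cdot y|\le5/(2t)$, which is (ii). ∎

We record two consequences of convexity. With $z=0$ and $\tau\ge1$,
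$$S(0,\tau r)\subset\tau^2S(0,r),\qquad c\,L(0,r)\le\Phi(r)\le C\,L(0,r)^d. \tag{9}$$
For the second, note that $q\le r^2/2$ on $\frac12S(0,r)$, so that
$$2^{-d-2}|S(0,r)|\le r^d\Phi(r)\le|S(0,r)|. \tag{10}$$
The section lies in the closed ball of radius $rL(0,r)$. It contains the convex hull of $B(0,r)$ and a point of norm $rL(0,r)$.

**Proof of Proposition 3.** Rescale so that $z=0$ and $r=1$. Write $S=S(0,1)$, $L=L(0,1)\le c_0R$ and $\Delta=\Delta_1$.

*Step 1: localisation.* Let $p\in\Sigma$ with $|p|<1$, and let $x\in F_p$ with $|x-p|\le R$. By Lemma 1,
$$0\le q(p-a(x-p))=(1+a)|p|^2-a\,q(x).$$
Thus $q(x)\le C_1:=1+1/a$, and $x\in C_1S$. For $c_0$ small, this gives $|x-p|\le C_1L+1<R$. Since $F_p$ is convex, it then has no point at distance $R$ or more from $p$. Hence, up to a null set,
$$E:=\{q<1\}\cup\{|\pi|<1\}\subset\{q\le C_1\}\subset C_1S\subset B(z_0,4R).$$
In particular $|E|\le C|S|$. The function $\Delta$ vanishes outside $E$.

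Self-consistency gives $\int(x-\pi)\cdot V(\pi)\,h\,dx=0$ for every bounded vector field $V$. If $V$ vanishes outside $B(0,1)$, it follows that
$$\Big|\int(x-\pi)\cdot V(\pi)\,dx\Big|\le\omega\int_E|(x-\pi)\cdot V(\pi)|\,dx. \tag{11}$$
Take $V(p)=2\eta(|p|^2)p$, and note that $|\xi|\le C_1$ on $\{|\pi|<1\}$. Then (6) yields
$$-\Phi'(1)\ge(\delta-C\omega)|S|,\qquad \delta:=\frac1{|S|}\int\xi\Delta\,dx\ge0. \tag{12}$$

*Step 2: a lower bound on $\delta$.* Choose a unit vector $e$ with $Le\in S$, and write $x_e=x\cdot e$ and $\pi_e=\pi\cdot e$. On $E$ we have $|x_e|\le C_1L$ and $|\pi|^2=q-\xi\le C_1+|\xi|$. By Lemma 2(i),
$$|\pi_e|\le C(1+|\pi|^2)/L,\qquad |x_e\pi_e|\le C(1+|\xi|)\qquad\text{on }E.$$
Applying (11) to $V(p)=(p\cdot e)\,\eta(|p|^2)\,e$, we obtain
$$\Big|\int x_e\pi_e\,\eta(|\pi|^2)\,dx\Big|\le C(\omega+L^{-2})|S|.$$
On the other hand, integration by parts in the direction $e$ and (10) give
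$$2\int x_e\pi_e\,\eta(q)\,dx=\int H(q)\,dx\ge2^{-d-2}|S|.$$
Subtracting these two estimates,
$$2^{-d-2}\le C(\omega+L^{-2})+\frac C{|S|}\int_E(1+|\xi|)|\Delta|\,dx.$$
The function $\eta$ is nonincreasing and 2-Lipschitz, so $|\xi||\Delta|=\xi\Delta$ and $\Delta^2\le2\xi\Delta$. By the Cauchy–Schwarz inequality,
$$2^{-d-2}\le C\big(\omega+L_0^{-2}+\sqrt\delta+\delta\big).$$
Thus $\delta\ge\delta_0(d)>0$ whenever $\omega$ and $1/L_0$ are small enough. Decrease $\omega$ so that $C\omega\le\delta_0/2$ in (12). The conclusion follows from $\Phi(1)\le|S|$. ∎

**Proof of Theorem 2.** *Step 1: nearby centres.* Choose $x\in S(z,r)$ with $|x-z|=L_*r$, and let $z'\in\Sigma\cap B(z,r)$. By Lemma 2(i),
$$q_{z'}(x)=q_z(x)-2(x-z)\cdot(z'-z)+|z'-z|^2\le Cr^2 .$$
By convexity, $L(z',r)\ge\Lambda:=(L_*-1)/C$. We may assume $\Lambda\le L_*$, and $\Lambda$ can be made as large as we wish by the choice of $L_*$.

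*Step 2: smaller scales.* We claim that, for all $\rho\le r$,
$$\min\{L(z',\rho),\,c_0R/\rho\}\ge c\,\Lambda^{1/d}(r/\rho)^{\alpha}. \tag{13}$$
Since $c_0R\ge L_*r$, only the case $\rho L(z',\rho)<c_0R$ needs proof. In that case, (9) shows that $\rho'\mapsto\rho'L(z',\rho')$ is finite, continuous and nondecreasing. Let $\rho_1$ be the largest radius in $[\rho,r]$ at which it is at most $c_0R$.

Either $\rho_1=r$, or $\rho_1L(z',\rho_1)=c_0R$. In both cases $L(z',\rho_1)\ge\Lambda r/\rho_1$, so $\Phi_{z'}(\rho_1)\ge c\Lambda r/\rho_1$ by (9).

For $\Lambda$ large, (9) also shows that the elongation is at least $L_0$ whenever $\Phi_{z'}\ge c\Lambda/2$. Proposition 3 applies on $(0,\rho_1]$ as long as this inequality holds, and it shows that $\Phi_{z'}$ increases as the radius decreases. It therefore applies on the whole interval, and
$$\Phi_{z'}(\rho)\ge\Phi_{z'}(\rho_1)(\rho_1/\rho)^\beta\ge c\Lambda(r/\rho)^\beta .$$
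Together with (9), this proves (13).

*Step 3: the graph.* For $\Lambda$ large, the right side of (13) is at least $4$. Lemma 2(ii) then gives unit vectors $n_{z',\rho}$ with
$$|u(y)-n_{z',\rho}\cdot(y-z')|\le C\rho(\rho/r)^\alpha\qquad\text{on }B(z',\rho).$$
Comparing consecutive dyadic radii shows that these vectors converge to a unit vector $n_{z'}$, and that
$$|u(y)-n_{z'}\cdot(y-z')|\le Cr^{-\alpha}|y-z'|^{1+\alpha}\qquad\text{on }B(z',r). \tag{14}$$
Comparing (14) at two centres shows that $z'\mapsto n_{z'}$ is $\alpha$-Hölder on $\Sigma\cap B(z,r/4)$.

Take a small cylinder centred at $z$, with axis $n_z$ and height equal to its diameter. By (14), $u$ is negative on its bottom and positive on its top. Every segment parallel to the axis therefore meets $\Sigma$. Applying (14) with $y\in\Sigma$ shows that it does so exactly once, and that the resulting graph is differentiable with normal $n_{z'}$ at $z'$. The graph is thus $C^{1,\alpha}$. ∎

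## C Proofs of Section 4.2 and of Theorem 1

**Proof of Lemma 3.** (i) Let $w_j=u(z+r_j\,\cdot)/r_j\to w$. For each $x$, nearest zeros of $w_j$ converge along a subsequence to a zero of $w$ at distance $|w(x)|$ from $x$. Hence $|w|=\operatorname{dist}(\cdot,\{w=0\})$.

Let $v$ be 1-Lipschitz and equal to $w$ outside $B(0,\rho)$. Put $\varepsilon_j=\sup_{B(0,\rho+1)}|w_j-w|$. Define $v_j$ as the median of $v-\varepsilon_j$, $w_j$ and $v+\varepsilon_j$ on $B(0,\rho+1)$, and as $w_j$ elsewhere. Then $v_j=w_j$ outside $B(0,\rho)$, so $v_j$ is 1-Lipschitz. Moreover $v_j\to v$ locally uniformly.

Undoing the scaling turns $v_j$ into a competitor in (2) whose mean is $O(r_j^{d+1})$. Maximality of $u$ gives
$$r_j^{d+2}\int(v_j^2-w_j^2)\,h(z+r_jx)\,dx\le O(r_j^{2d+2}).$$
Divide by $r_j^{d+2}$ and pass to the limit. For blow-ups of entire maximisers, the proof is the same with $h=1$ and no error term.

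(ii) At a Lebesgue density point of the zero set, every blow-up vanishes identically. The zero function is not an entire maximiser, so there is no density point.

(iii) Suppose $0\in\operatorname{Sing}w$, and let $q$, $\pi$ and $\Phi$ refer to $w$. Then
$$(1-\lambda)|x|^2\le q(x)\le2|x||\pi(x)|,$$
so the fibres over a bounded set have bounded union. For compactly supported $\varphi$, the variation (8) therefore changes $w$ only on a compact set. As in Proposition 1, almost every point lies in a two-sided fibre, and
$$\int w\,\varphi(\pi)\,dx=0,\qquad\int(x-\pi)\cdot V(\pi)\,dx=0 \tag{15}$$
for all bounded, compactly supported Borel $\varphi$ and $V$.

By (6) and (15), $\Phi$ is nonincreasing. It is bounded, so it has a limit at $0$. Any blow-up $\tilde w$ at $0$ is an entire maximiser with $0\in\operatorname{Sing}\tilde w$, and its function $\Phi$ is constant.

Apply (6) and (15) to $\tilde w$. For every $r$, we get $\xi\Delta_r=0$ almost everywhere. Since $\eta$ is strictly decreasing on $[0,1]$, letting $r\to\infty$ gives $\xi=0$. Equivalently, $x\cdot\nabla q=2q$ almost everywhere. Thus $q$ is 2-homogeneous and $|\tilde w|$ is 1-homogeneous. By continuity, so is $\tilde w$. ∎

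**Coordinates on a singular cone.** Let $w$ be a singular cone in $\mathbb R^k$. Since $\xi=0$, the function $s=\sqrt q$ equals $|\pi|$ almost everywhere. It is the gauge of the convex body $K=\{q\le1\}$, and is therefore Lipschitz. With $\theta=\pi/|\pi|$ and $t=w/s$, we have almost everywhere
$$x=s(\theta+tn),\qquad\nabla s=\theta,\qquad\nabla w=n,\qquad\theta\cdot n=0 .$$
Here $n$ depends only on $\theta$. Lebesgue measure is the product of $k|K|s^{k-1}ds$ and the law defining $\mathsf E$, and (15) gives $\mathsf E[t\mid\theta]=0$.

**Proof of Proposition 4.** Fix $\psi\in C_c^\infty(0,\infty)$, and put $G=\psi'(s)^2(1-e\cdot n)^2$. We first prove the stability inequality
$$\int\psi(s)^2\,dx\le\int w^2G\,dx. \tag{16}$$

*Step 1: a deformation.* For small $\varepsilon$, the map $T_\varepsilon(y)=y+\varepsilon\psi(s(y))e$ is a bi-Lipschitz homeomorphism with Jacobian $1+\varepsilon\psi'(s)\,e\cdot\theta$. Define $g_\varepsilon$ by
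$$g_\varepsilon\circ T_\varepsilon=w+\varepsilon\psi(s).$$
It equals $w$ outside a fixed compact set. By (15), $\int w\,\psi(s)\psi'(s)\,e\cdot\theta\,dx=0$. A change of variables then gives, for some constant $A$,
$$\int(g_\varepsilon^2-w^2)\,dx=A\varepsilon+\varepsilon^2\int\psi(s)^2dx+O(\varepsilon^3). \tag{17}$$
The chain rule gives
$$\nabla g_\varepsilon\circ T_\varepsilon=n+\frac{\varepsilon\psi'(s)(1-e\cdot n)}{1+\varepsilon\psi'(s)\,e\cdot\theta}\,\theta,\qquad |\nabla g_\varepsilon|^2\circ T_\varepsilon=1+\varepsilon^2G+O(\varepsilon^3). \tag{18}$$

*Step 2: restoring the Lipschitz constraint.* Set
$$v_\varepsilon=\operatorname{sgn}(g_\varepsilon)\operatorname{dist}(\cdot,\{g_\varepsilon=0\}).$$
This function is 1-Lipschitz. It equals $w$ outside a fixed compact set, because $|w(x)|\le\sqrt\lambda\,|x|$. By (18), $\varepsilon^{-2}(v_\varepsilon^2-g_\varepsilon^2)$ is uniformly bounded below. We claim that, almost everywhere,
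$$\liminf_{\varepsilon\to0}\varepsilon^{-2}(v_\varepsilon^2-g_\varepsilon^2)\ge-w^2G. \tag{19}$$

Fix $x$ with $w(x)\ne0$ and a unique nearest point. Let $p_\varepsilon$ be a zero of $g_\varepsilon$ nearest to $x$. The points $p_\varepsilon$ are bounded, since $g_\varepsilon(0)=0$, and their limit points are zeros of $w$. Along a subsequence whose limit differs from $\pi(x)$, we eventually have $v_\varepsilon(x)^2>g_\varepsilon(x)^2$. We may thus assume $p_\varepsilon\to\pi(x)$.

Every point of the half-open segment $(\pi(x),x]$ has $\pi(x)$ as its unique nearest point. Since $s=|\pi|$ and $n=(y-\pi(y))/w(y)$, the value $G(y)$ tends to $G(x)$ as $y$ approaches any of these points. Also $G$ is bounded, so a short piece of the segment near $\pi(x)$ contributes an arbitrarily small multiple of $\varepsilon^2$. Bounding the local Lipschitz constant of $g_\varepsilon$ along $[p_\varepsilon,x]$ by (18), we obtain
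$$|g_\varepsilon(x)|\le|v_\varepsilon(x)|\big(1+\tfrac12\varepsilon^2G(x)+o(\varepsilon^2)\big).$$
This proves (19).

Let $\varepsilon\to0$ with $A\varepsilon\ge0$. Since $\int(v_\varepsilon^2-w^2)\,dx\le0$, Eqs. (17) and (19) and Fatou's lemma yield (16).

*Step 3: choice of $\psi$.* Take $\psi(s)=s^{-k/2}\chi(\log s)$, with $\chi\in C_c^\infty(\mathbb R)$ nonzero. In the coordinates above, (16) becomes
$$\int\chi^2\le\mathsf E\big[t^2(1-e\cdot n)^2\big]\int\Big(\chi'^2+\frac{k^2}4\chi^2\Big).$$
Dilating $\chi$ makes $\int\chi'^2/\int\chi^2$ tend to zero, which concludes the proof. ∎

**Proof of Proposition 5.** For a two-sided unit vector $\theta$, the fibre $F_\theta$ is a segment of $\partial K$ with endpoints $x_\pm=\theta\pm\ell_\pm n$.

Consider two such fibres and points $\theta+tn\in F_\theta$ and $\theta'-t'n'\in F_{\theta'}$, with $t,t'\ge0$. The values of $w$ at these points are $t$ and $-t'$, so their distance is at least $t+t'$. Expanding the square gives
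$$(\theta+tn)\cdot(\theta'-t'n')+tt'\le1. \tag{20}$$

*Step 1: given $\theta$, the variable $t$ has an affine density.* For $\varepsilon>0$, consider the compact set of two-sided unit vectors with $\ell_\pm\ge\varepsilon$. Countably many such sets carry the law of $\theta$. On one of them, apply (20) with $t=t'=\varepsilon$ in both orders, and then with one of $t,t'$ equal to zero. This gives
$$\varepsilon|n-n'|\le|\theta-\theta'|,\qquad \varepsilon|n\cdot\theta'|\le\tfrac12|\theta-\theta'|^2.$$
Chords from $\theta$ are thus parallel to $\theta\times n$, up to second order. The set is therefore covered by finitely many bi-Lipschitz images $y\mapsto\theta(y)$ of compact subsets of $\mathbb R$, on which $n$ is Lipschitz.

For almost every $y$, the derivatives $\dot\theta$ and $\dot n$ are both orthogonal to $\theta$ and $n$. Hence $\dot n=-\kappa\dot\theta$ for some $\kappa=\kappa(y)$. The map $(y,t,s)\mapsto s(\theta+tn)$ is injective for $s>0$ and $-\ell_-<t<\ell_+$, and its Jacobian is $s^2|\dot\theta|\,|1-\kappa t|$.

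For each rational $t$, differentiate (3) along the set of $y$ with $-\ell_-<t<\ell_+$. This gives $1-\kappa t\ge0$ almost everywhere on that set. By the area formula, the conditional density of $t$ is proportional to $1-\kappa t$ on $(-\ell_-,\ell_+)$.

Write $\ell_\pm=\ell(1\pm\tau)$ and $t=\ell(\tau+\zeta)$, where $\zeta\in[-1,1]$. Since $\mathsf E[t\mid\theta]=0$, the affine conditional density of $\zeta$ is $(1-3\tau\zeta)/2$. Consequently,
$$|\tau|\le\tfrac13,\qquad m:=\mathsf E[t^2\mid\theta]=\ell^2\big(\tfrac13-\tau^2\big)\le\tfrac13\ell_+\ell_-. \tag{21}$$

*Step 2: a bound on the fibres.* We have $\nabla H(q)=-2\eta(s^2)s\,\theta$, and
$$\int\nabla H(q)\,dx=0,\qquad\int x\otimes\nabla H(q)\,dx=-I\int H(q)\,dx .$$
Thus $\mathsf E\theta=0$, and $\mathsf E[(\theta+tn)\otimes\theta]=\mathsf E[\theta\otimes\theta]$ is a multiple of the identity. Its trace is $1$, so it equals $I/3$.

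Fix a fibre and let $\theta'$ be an independent copy of $\theta$. By (20), $x_\pm\cdot\theta'\le1$. Therefore
$$0\le\mathsf E_{\theta'}\big[(1-x_+\cdot\theta')(1-x_-\cdot\theta')\big]=1+\frac{1-\ell_+\ell_-}3 .$$
Hence $\ell_+\ell_-\le4$, and $m\le4/3$ by (21).

*Step 3: averaging over pairs of fibres.* Define
$$\bar m=\mathsf E m>0,\qquad b=\mathsf E[mn],\qquad P_\pm=\mathsf E\big[(m/\ell)\,x_\pm\big].$$
Then $P_+-P_-=2b$, so $P_+\cdot P_-\ge-|b|^2$. Also $\mathsf E[(m/\ell)\ell_\pm]=\bar m\pm\mathsf E[m\tau]$.

Apply (20) to two independent fibres, with $t=\ell_+$ and $t'=\ell'_-$. Multiply by $(m/\ell)(m'/\ell')$ and take expectations:
$$\bar m^2-(\mathsf E[m\tau])^2-|b|^2\le(\mathsf E[m/\ell])^2 .$$
By the Cauchy–Schwarz inequality and (21),
$$(\mathsf E[m\tau])^2\le\bar m\,\mathsf E[m\tau^2],\qquad(\mathsf E[m/\ell])^2\le\bar m\,\mathsf E\big[\tfrac13-\tau^2\big].$$
It follows that
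$$\bar m-\frac{|b|^2}{\bar m}\le\frac13+\mathsf E[\tau^2(m-1)]\le\frac13+\frac19\cdot\frac13=\frac{10}{27}.$$
Finally, for $e=b/\bar m$,
$$\mathsf E\big[t^2(1-e\cdot n)^2\big]\le\bar m-2e\cdot b+\bar m|e|^2=\bar m-\frac{|b|^2}{\bar m}\le\frac{10}{27}.\qquad ∎$$

**Proof of Theorem 1.** The set $\Gamma_{\rm sing}$ is relatively closed by definition. By (7) and convexity, the fibre of a singular point reduces to that point. Since $|\Gamma|=0$, we have $\mathbb P(\pi(X)\in\Gamma_{\rm sing})=0$.

(i) By Propositions 4 and 5, there is no singular cone in $\mathbb R^3$. By Lemma 3(iii), every entire maximiser $w$ on $\mathbb R^3$ then has $\operatorname{Sing}w=\emptyset$. If $z\in\Gamma_{\rm sing}$, Lemma 3(i) and (7) would give a blow-up $w$ with $0\in\operatorname{Sing}w$. This is a contradiction.

(ii) We use Federer's dimension reduction [9]. Let $\mathcal H^\sigma$ and $\mathcal H^\sigma_\infty$ denote Hausdorff measure and content. We need two standard facts [10, Ch. 11]:

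- For $\mathcal H^\sigma$-almost every $z\in A$, we have $\limsup_{r\to0}r^{-\sigma}\mathcal H^\sigma_\infty(A\cap B(z,r))>0$.
- The content $\mathcal H^\sigma_\infty$ is upper semicontinuous under Hausdorff convergence of compact sets.

The bound (7) is locally uniform in $z$, so limits of rescaled singular points lie in the singular set of the blow-up. The same is true for entire maximisers. Hence, if a singular set has positive $\mathcal H^\sigma$-measure, then at $\mathcal H^\sigma$-almost every one of its points some blow-up has a singular set of positive $\mathcal H^\sigma$-measure.

It therefore suffices to show, by induction on $k\ge4$, that $\mathcal H^\sigma(\operatorname{Sing}w)=0$ for every entire maximiser $w$ on $\mathbb R^k$ and every $\sigma>k-4$.

Suppose otherwise. After a blow-up, we may assume that $w$ is a singular cone. Blow up again at a suitable singular point $z\ne0$. By homogeneity, the limit is invariant under translations along $z$. In suitable coordinates $x=(x',x_k)$ it has the form $\bar w(x')$. Its singular set is $\operatorname{Sing}\bar w\times\mathbb R$, and has positive $\mathcal H^\sigma$-measure.

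We check that $\bar w$ is an entire maximiser on $\mathbb R^{k-1}$. The distance property is inherited. Let $v$ be 1-Lipschitz and equal to $\bar w$ for $|x'|\ge\rho$, and put $D=2\rho+\|v-\bar w\|_\infty$. For $T>0$, prescribe the values
$$v(x')\ \text{ on }\{|x_k|\le T\}\cup\{|x'|\ge\rho\},\qquad \bar w(x')\ \text{ on }\{|x_k|\ge T+D\}.$$
By the choice of $D$, this defines a 1-Lipschitz function on the union of these sets. McShane's theorem extends it to $\mathbb R^k$. On the remaining region, both the volume and the values of the extension are bounded independently of $T$. Maximality in $\mathbb R^k$ gives $2T\int(v^2-\bar w^2)\,dx'\le O(1)$, and we let $T\to\infty$.

If $k=4$, then $\operatorname{Sing}\bar w\ne\emptyset$, contradicting the proof of (i). If $k\ge5$, then $\mathcal H^{\sigma-1}(\operatorname{Sing}\bar w)>0$, contradicting the induction hypothesis. ∎
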